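# Self-regularisation and the minimax rate in diffraction-limited inverse problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Ill-posed inverse problems with Poisson errors

An inverse problem $y=Af$ is ill-posed when some features of $f$ leave only a faint trace in $y$. How much can then be recovered depends on the errors as well as on $A$. Errors of constant variance hide every small output, whereas Poisson errors shrink together with the signal.

Bochkina (2013) found that this can cancel the ill-posedness altogether. If the data are independent Poisson counts in the singular basis of $A$ and the solution is smooth enough, the posterior distribution contracts at the parametric rate, up to a log factor. She called this *self-regularisation*. She asked whether it happens in practice, which random processes have coefficients of this kind, and what the minimax rates are. Bochkina and Rodrigues (2019) obtained minimax rates for a diagonal Gaussian model in which the decay of the variances is prescribed.

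Ordinary count data do not behave in this way. The coefficients of a Poisson process in a smooth basis are not Poisson, and their variances do not decay. Light is an exception, because it can be split into orthogonal modes *before* the photons are counted. We determine the extent of self-regularisation in the resulting problem, which is the recovery of an incoherent source seen through a finite aperture.

### 1.2 Limits of resolution

A camera behind an aperture of radius $W$ records no spatial frequency above $2W$. For a source of bounded support the other frequencies are determined by analytic continuation, which is severely ill-posed.

Tsang *et al.* (2016) showed that counting photons in modes can be much more informative than a camera; see Lvovsky *et al.* (2026) for a review. For a general source of radius $\Delta$, the best variance of a moment of fixed order is known, as a power of $\Delta$, in the limit $\Delta\to0$ (Tsang 2017, 2021; Zhou and Jiang 2019). Tsang (2019) constructed unbiased estimators of the even moments. For a source of fixed size, Tan and Tsang (2023) and Tsang (2026) evaluate information bounds in examples, and Gong *et al.* (2026) treat the frequencies below $2W$.

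Tan and Tsang (2023) leave three questions open. How does the bound depend on the order of the moment? Is the usual mode sorter close to optimal at high orders? What is the limit for reconstructing the source itself?

### 1.3 Main results of the paper

**Summary.** We fix an aperture of radius $W$ and a field of view of radius $\Delta$, of any size and in any dimension. The expected number of photons is $1/\tau$, and $\tau\to0$. We show that the problem is governed by the single length
$$s_\star=\sqrt{\frac{\Delta}{2W}}.$$
The lower bounds hold for all measurements, including adaptive ones and joint measurements of all photons. The upper bounds use one fixed Poisson model with the identity link.

**An example.** In one dimension, a photon from $x$ is found in the $q$th Legendre mode with probability $A_q(x)=(2q+1)j_q(Wx)^2$, where $j_q$ is the spherical Bessel function. With $P_q$ the Legendre polynomial, the addition theorem gives
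$$\frac{\sin\omega x}{\omega x}=\sum_{q\ge0}P_q\Big(1-\frac{\omega^2}{2W^2}\Big)A_q(x)\quad\text{for all }\omega .$$
Its expansion in powers of $\omega$ yields the estimators of Tsang (2019). Beyond the cutoff $2W$ the weights grow geometrically, so errors of constant variance make the corresponding estimator useless. The Poisson variances, however, decay factorially, and the estimator has variance $O(\tau)$.

**Main result.** For every convex class of sources containing the uniform one, and every linear target, the minimax rate is given, up to a power of $\log(1/\tau)$, by a modulus of continuity (Theorem 1). It is the modulus associated with a *Gaussian* blur of standard deviation $s_\star$. In this sense an optimal measurement replaces the hard cutoff by a Gaussian decay.

**Parametric rate.** The linear functionals estimable at the rate $\tau^{1/2}$ form, up to a polynomial weight, a Bargmann–Fock space of entire functions (Theorem 2). Every Fourier coefficient is among them. At frequency $\omega$ the optimal variance is $\tau\exp\{\Delta|\omega|^2/(2W)\}$, up to a power of $|\omega|$.

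**Critical resolution.** The source seen at Gaussian resolution $s$ can be recovered at the rate $\tau^{1/2}$ if and only if $s>s_\star$, and then no regularisation is needed (Theorem 3). For a camera the minimax rate is $\tau^{1/4+o(1)}$ at every $s$, and no mode sorter improves on this if its errors are Gaussian with constant variance (Theorem 4).

**Posterior.** Under a Dirichlet process prior with no tuning, the posterior distribution attains the minimax rates in the Ky Fan metric, up to log factors (Theorem 5).

Sections 2 and 3 give the model and the distances. Section 4 contains the general rates, Section 5 the critical resolution and Section 6 the Bayesian result. Limitations are discussed in Section 7, and the proofs are collected in the appendix.

## 2 Model formulation

### 2.1 Photon counts in modes

Let $B=\{x\in\mathbb R^d:|x|\le\Delta\}$ be the field of view and $P=\{\xi\in\mathbb R^d:|\xi|\le W\}$ the aperture. The source $f$ belongs to the set $\mathcal M$ of probability measures on $B$, and $f_0$ denotes the uniform one. We write $h(g)=\int g\,dh$ for a signed measure $h$, and $\|g\|_B=\sup_B|g|$.

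A photon emitted at $x$ is described by the unit vector $\psi_x(\xi)=e^{i\xi\cdot x}$ in $\mathbb H=L^2(P,d\xi/|P|)$. A *sorter* is a countable family $(u_i)$ in $\mathbb H$ such that $\sum_i|\langle v,u_i\rangle|^2\le\|v\|^2$ for all $v$. It produces independent observations
$$Y_i/\tau\sim\mathrm{Pois}\big(f(A_i)/\tau\big),\qquad A_i(x)=|\langle\psi_x,u_i\rangle|^2. \tag{1}$$
This is a generalised linear inverse problem in the sense of Bochkina (2013), with countably many observations.

We compare it with two other models. A *camera* observes a Poisson process on $\mathbb R^d$ with intensity $\tau^{-1}\Psi*f$, where
$$\Psi(y)=\frac1{(2\pi)^d|P|}\Big|\int_Pe^{i\xi\cdot y}d\xi\Big|^2 .$$
A *sorter with Gaussian errors* observes independent $Y_i\sim N(f(A_i),\tau)$.

### 2.2 General measurements

We use the standard model of a weak incoherent source (Tsang *et al.* 2016). Put $\varrho_h=\int\psi_x\psi_x^*\,dh(x)$. The number of photons is $n\sim\mathrm{Pois}(1/\tau)$. Given $n$, the data have distribution $\mathrm{tr}\{\varrho_f^{\otimes n}E_n(\cdot)\}$, where $E_n$ is any positive operator valued probability measure on $\mathbb H^{\otimes n}$, possibly depending on $\tau$. We call $(E_n)$ a *measurement* and denote the law of the data by $\mathbb P_f$. Model (1) and the camera are special cases.

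Only one property of measurements is needed. Given $n$, the total variation distance between the laws under $f$ and $f'$ is at most $\frac12\|\varrho_f^{\otimes n}-\varrho_{f'}^{\otimes n}\|_1$, where $\|\cdot\|_1$ is the trace norm.

## 3 Risks and corresponding distances

Let $\mathcal X\subseteq\mathcal M$ be convex, and let $S$ be a linear map from its span to a normed space. The minimax risk is
$$r_\tau=\inf\,\sup_{f\in\mathcal X}\big(\mathbb E_f\|\hat T-Sf\|^2\big)^{1/2},$$
with the infimum over all measurements and all estimators $\hat T$. When $\mathcal X=\mathcal M$ and $Sf=f(g)$, we write $r_\tau(g)$.

For a multi-index $\alpha$, let $e_\alpha(x)=x^\alpha/(s_\star^{|\alpha|}\sqrt{\alpha!})$.

**Definition 1.** For $\kappa\ge0$, the space $\mathcal F_\kappa$ consists of the entire functions $g=\sum g_\alpha e_\alpha$ with
$$\|g\|_\kappa^2=\sum_\alpha(1+|\alpha|)^{2\kappa}|g_\alpha|^2<\infty .$$

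Thus $\mathcal F_0$ is the Bargmann–Fock space (Bargmann 1961), and
$$\|g\|_0^2=(\pi s_\star^2)^{-d}\int_{\mathbb C^d}|g(z)|^2e^{-|z|^2/s_\star^2}\,dz. \tag{2}$$

**Definition 2.** For a real signed measure $h$ on $B$, let
$$\|h\|_\star^2=\sum_\alpha h(e_\alpha)^2=\iint e^{x\cdot y/s_\star^2}\,dh(x)\,dh(y).$$
The modulus of continuity of $S$ on $\mathcal X$ is
$$\Omega(\delta)=\sup\{\|Sf-Sf'\|:\ f,f'\in\mathcal X,\ \|f-f'\|_\star\le\delta\}.$$

Let $\varphi_s$ be the density of $N(0,s^2I_d)$. Then $\|h\|_\star^2=\int(\varphi_{s_\star}*h)^2/\varphi_{s_\star}$, which is the $\chi^2$-type distance used for Gaussian mixtures (see Wu and Yang 2020). The use of a modulus follows Donoho and Liu (1991). By convexity,
$$\Omega(t\delta)\le t\,\Omega(\delta)\quad\text{for }t\ge1. \tag{3}$$

Let $\mu_{\rm post}$ be the posterior distribution of $Sf$. Its Prokhorov distance from a point mass $\delta_z$ is $\rho_{\rm P}=\inf\{\varepsilon>0:\mu_{\rm post}(\|\cdot-z\|>\varepsilon)\le\varepsilon\}$. As in Bochkina (2013), we measure contraction by the Ky Fan distance
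$$\rho_{\rm K}(\mu_{\rm post},\delta_z)=\inf\{\varepsilon>0:\mathbb P(\rho_{\rm P}>\varepsilon)\le\varepsilon\}.$$

Throughout, $L=\log(1/\tau)$ and $k_\tau=L/\log L$. Positive constants $c,C$ may change from one occurrence to the next. Unless stated otherwise, they depend only on $d,W,\Delta$, and on $s$ where it appears.

## 4 Rates of convergence

### 4.1 Bounds on the information

The first proposition says that no measurement can separate two sources better than $\|\cdot\|_\star$ does.

**Proposition 1.** *For every measurement and all $f,f'\in\mathcal M$ with $f\ge f_0/2$,*
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\tfrac12\big(\exp\{C\|f-f'\|_\star^2/\tau\}-1\big)^{1/2}.$$

Its proof rests on a property of the singular functions of the aperture: after rescaling, they form a Bessel sequence in a Fock space (Lemma 1).

The second proposition says that one sorter attains this bound, up to a power of the degree.

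**Proposition 2.** *There are a sorter, real weights $c_{\alpha i}$ and a number $\kappa>0$, depending only on $d,W,\Delta$, such that $\sum_i\|A_i\|_B^{1/2}<\infty$ and*
$$e_\alpha=\sum_ic_{\alpha i}A_i\ \text{ on }B,\qquad \sum_\alpha(1+|\alpha|)^{-2\kappa}\sum_ic_{\alpha i}^2\|A_i\|_B<\infty .$$

We fix this sorter and this $\kappa$. Under (1), the statistic $\hat m_\alpha=\sum_ic_{\alpha i}Y_i$ has mean $f(e_\alpha)$ and variance $\tau\sum_ic_{\alpha i}^2f(A_i)$. Hence
$$\sup_{f\in\mathcal M}\mathbb E_f\sum_\alpha(1+|\alpha|)^{-2\kappa}\big(\hat m_\alpha-f(e_\alpha)\big)^2\le C\tau. \tag{4}$$

### 4.2 Minimax rate

**Theorem 1.** *For every convex $\mathcal X\subseteq\mathcal M$ containing $f_0$, every $S$ and every $\tau\le e^{-1}$,*
$$c\,\Omega(\tau^{1/2})\le r_\tau\le C\,\Omega(L^\kappa\tau^{1/2})\le CL^\kappa\,\Omega(\tau^{1/2}).$$
*The constants do not depend on $\mathcal X$ or $S$. The upper bound is attained by the sorter of Proposition 2, with an estimator $S\hat f$ in which $\hat f$ does not depend on $S$.*

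Thus adaptivity, joint measurement of the photons and knowledge of the target can together improve on the fixed model (1) by at most a power of $\log(1/\tau)$.

### 4.3 Functionals with the parametric rate

**Theorem 2.**

1. *Let $g$ be continuous on $B$ with $\liminf_{\tau\to0}\tau^{-1/2}r_\tau(g)<\infty$. Then $g$ extends to an element of $\mathcal F_0$, and this lower limit is at least $c\|g-g(0)\|_0$.*
2. *For $g\in\mathcal F_\kappa$, the linear estimator $\hat T(g)=\sum_\alpha g_\alpha\hat m_\alpha$ is unbiased for $f(g)$. Moreover,*
$$\sup_{f\in\mathcal M}\mathbb E_f\sup_{\|g\|_\kappa\le1}|\hat T(g)-f(g)|^2\le C\tau .$$

**Corollary 1.** *As $\tau\to0$, all limit points of $r_\tau(g)^2/\tau$ lie between*
$$c\big(e^{s_\star^2|\omega|^2}-1\big)\quad\text{and}\quad C(1+|\omega|)^{4\kappa}e^{s_\star^2|\omega|^2}\qquad\text{if }g(x)=e^{i\omega\cdot x},$$
$$c\,\alpha!\,s_\star^{2|\alpha|}\quad\text{and}\quad C|\alpha|^{2\kappa}\alpha!\,s_\star^{2|\alpha|}\qquad\text{if }g(x)=x^\alpha,\ \alpha\ne0 .$$

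**Example.** Let $d=1$ and $k=2q$. The optimal variance for the $k$th moment is $\tau k^{O(1)}k!\,(\Delta/2W)^k$.

The Legendre sorter has $A_q(x)=a_qx^k(1+O(1/k))$ on $B$, with $a_q=k^{O(1)}W^k/k!$. Its unbiased estimator of the $k$th moment gives weight $1/a_q$ to $Y_q$. The variance at $f_0$ is therefore at least
$$\tau f_0(A_q)/a_q^2=\tau k^{O(1)}k!\,(\Delta/W)^k .$$
This exceeds the optimum by the factor $2^k$, up to powers of $k$. Tan and Tsang (2023) saw a widening gap numerically and asked whether a better measurement exists. Proposition 2 supplies one.

## 5 Self-regularisation and the critical resolution

Now let $\mathcal X=\mathcal M$ and $Sf=\varphi_s*f$, with the supremum norm on $\mathbb R^d$. This is the image of the source at resolution $s$, and it involves every frequency of $f$. Denote the minimax risk by $R_\tau(s)$.

**Theorem 3.** *As $\tau\to0$, the following statements hold.*

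1. *If $s>s_\star$, then $R_\tau(s)\asymp\tau^{1/2}$. The rate is attained in model (1) by an unbiased linear estimator whose weights do not depend on $\tau$.*
2. *If $s=s_\star$, then $\tau^{-1/2}R_\tau(s)\to\infty$ and $R_\tau(s)\le C\tau^{1/2}L^{\kappa+d+1}$.*
3. *If $s<s_\star$, then $R_\tau(s)=\tau^{1/2}(s_\star/s)^{(1+o(1))k_\tau}$.*

The next theorem shows that the problem is ill-posed in the usual sense. The fast rates are lost if either the sorter or the Poisson errors are removed.

**Theorem 4.** *Define the minimax risk using only the camera, or using only sorters with Gaussian errors. In either case:*

1. *for $g(x)=e^{i\omega\cdot x}$ with $|\omega|>2W$, the risk divided by $\tau^{1/2}$ tends to infinity;*
2. *for every $s>0$, the risk for $\varphi_s*f$ is at least $\tau^{1/4+o(1)}$.*

*For the camera, the second bound is attained.*

The transition also occurs for other shapes.

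**Corollary 2.** *Let the field of view be a compact set that contains a ball of radius $\Delta_->0$ and lies in a ball of radius $\Delta_+$. Let the same hold for the aperture, with radii $W_->0$ and $W_+$. Then there is a number $s_c$ with*
$$\frac{\Delta_-}{2W_+}\le s_c^2\le\frac{\Delta_+}{2W_-}$$
*such that $R_\tau(s)=O(\tau^{1/2})$ holds for $s>s_c$ and fails for $s<s_c$.*

## 6 Convergence of the posterior distribution in the Ky Fan metric

Let the prior $\Pi$ on $\mathcal M$ be the Dirichlet process with base measure $f_0$. Let the data follow (1), with the sorter of Proposition 2 and $f=f_{\rm true}$.

**Theorem 5.** *Let $\mathcal X=\mathcal M$, and let $S$ be continuous on $\mathcal M$ under weak convergence. For small enough $\tau$ and all $f_{\rm true}\in\mathcal M$,*
$$\rho_{\rm K}(\mu_{\rm post},\delta_{Sf_{\rm true}})\le C\max\big\{\tau^{1/2},\ L^{\kappa+(d+1)/2}\,\Omega(\tau^{1/2})\big\}.$$
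*If $Sf=\varphi_s*f$ with $s>s_\star$, the bound improves to $C(\tau L^{d+1})^{1/2}$.*

The prior depends neither on $\tau$ nor on $S$. One posterior distribution is therefore optimal, up to log factors, at all resolutions simultaneously.

## 7 Discussion

Self-regularisation arises from the standard model of photon counting in optics, and its extent is limited. It reaches all frequencies beyond the cutoff and all resolutions above $s_\star$. No measurement extends it to a functional outside $\mathcal F_0$. The critical length is the geometric mean of the radius $\Delta$ of the field and the diffraction length $1/(2W)$.

Several points are left open. We have not found the smallest $\kappa$, so Theorem 2 does not decide the functions in $\mathcal F_0\setminus\mathcal F_\kappa$, and the powers of $L$ in Theorems 1 and 5 need not be sharp. For general shapes the critical resolution is only bounded from both sides.

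The constants are not uniform in $W\Delta$, so for a wide field the asymptotic regime may require very many photons. The sorter is also ideal. Dark counts put a floor under the variances, and Theorem 4 suggests that this would limit the effect.

## A Appendix: proofs

After rescaling we assume $\Delta=1$, so that $s_\star^{-2}=2W$. By the multinomial theorem and Jensen's inequality,
$$\sum_{|\alpha|=k}|e_\alpha(z)|^2=\frac{(2W|z|^2)^k}{k!},\qquad \sum_{|\alpha|=k}f(e_\alpha)^2\le\frac{(2W)^k}{k!}\quad(f\in\mathcal M). \tag{5}$$
Since $\sum_{k>L}(2W)^k/k!\le e^{2eW-L}$, it follows that
$$\sum_{|\alpha|>L}f(e_\alpha)^2\le C\tau. \tag{6}$$
We use the two-point bound: if $\mathrm{TV}(\mathbb P_{f_1},\mathbb P_{f_2})\le1/2$, every estimator has risk at least $\|Sf_1-Sf_2\|/4$ at $f_1$ or at $f_2$. Note also that if $k\sim\theta k_\tau$ for a fixed $\theta>0$, then $k!$ and $k^k$ are both $\tau^{-\theta+o(1)}$, and $C^k=\tau^{o(1)}$.

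### A.1 Proof of Proposition 1

The substitution $\xi=Wy$ identifies $\mathbb H$ with $L^2(f_0)$. Define
$$K\phi(x)=\int e^{iWx\cdot y}\phi(y)\,df_0(y),\qquad \mathcal L=-\nabla^2+\mathcal N(\mathcal N+d)+W^2\,x\cdot x,$$
where $\nabla^2$ is the Laplacian and $\mathcal N=x\cdot\nabla$. By Slepian (1964), $L^2(f_0)$ has a real orthonormal basis $(\phi_j)$ with
$$K\phi_j=\mu_j\phi_j,\quad\mu_j\neq0,\qquad \mathcal L\phi_j=\chi_j\phi_j,\quad\chi_j\to+\infty. \tag{7}$$

We recall the reason. The operator $K$ is compact, normal and injective. The operator $\mathcal L=-\nabla\cdot(I-xx^T)\nabla+W^2|x|^2$ is symmetric on $C^\infty(B)$. It is a bounded perturbation of an operator with eigenvalue $n(n+d)$ on the orthogonal polynomials of degree $n$. It commutes with $K$, because $\mathcal L_xe^{iWx\cdot y}$ is symmetric in $x$ and $y$.

Each $\phi_j$ is entire of exponential type, and both equations in (7) extend to $\mathbb C^d$. Let $\mathcal G$ be the Fock space with reproducing kernel $k_w(z)=e^{Wz\cdot\bar w}$, and put $v_j=|\mu_j|^{1/2}\phi_j$.

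**Lemma 1.** *For all finite sums, $\|\sum_jc_jv_j\|_{\mathcal G}^2\le C\sum_j|c_j|^2$.*

*Proof.* We first conjugate $\mathcal L$ to a bounded perturbation of a diagonal operator, by the usual first-order normal form of perturbation theory.

Let $Q_n$ be the orthogonal projection of $\mathcal G$ onto the homogeneous polynomials of degree $n$, and let $M$ be multiplication by $z\cdot z$. Multiplication by $z_l$ has adjoint $W^{-1}\partial_l$. Therefore
$$M^*=W^{-2}\nabla^2,\qquad\|MQ_n\|\le d(n+2)/W,\qquad[M^*,M]=W^{-2}(4\mathcal N+2d).$$
We have $\mathcal L=D+V$, where $D=\mathcal N(\mathcal N+d)$ and $V=W^2(M-M^*)$. The eigenvalues $D_n=n(n+d)$ satisfy $D_{n+2}-D_n=4n+2d+4$. Put
$$G=(4\mathcal N+2d+4)^{-1},\qquad X=W^2(MG+GM^*).$$
Then $X$ is bounded and self-adjoint, and $[D,X]=V$.

The commutator $[X,V]$ is also bounded. Indeed, expand it by the Leibniz rule. On degree $n$, each term is either a product of $G$ and $[M^*,M]$, or a product of an operator of norm $O(n)$ and one of $[G,M]$, $[G,M^*]$, which have norm $O(1/n)$. Each term shifts the degree by a fixed amount, so these uniform bounds suffice.

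The operator $X$ is bounded on the domain of $D$ with the graph norm. On that domain,
$$\frac d{dt}\,e^{tX}(D+tV)e^{-tX}=t\,e^{tX}[X,V]e^{-tX}.$$
Integrating over $[0,1]$ gives $e^X\mathcal Le^{-X}=D+R$ with $R$ bounded. Functions of exponential type lie in the domain of $D$, so $w_j=e^Xv_j$ satisfies
$$(D-\chi_j)w_j=-Rw_j. \tag{8}$$

Next we use the normalisation of $v_j$. Let $Ug(z)=g(-iz)$, which is unitary and equals $(-i)^n$ on degree $n$. By (7), $\mu_jU\phi_j=\int k_y\,\phi_j(y)\,df_0(y)$. The reproducing property then gives $\langle Uv_j,v_l\rangle_{\mathcal G}=\delta_{jl}|\mu_j|/\mu_j$. Since $X$ shifts the degree by $\pm2$, we have $UX=-XU$, and so $e^XUe^X=U$. Hence
$$\langle Uw_j,w_l\rangle_{\mathcal G}=\delta_{jl}\,|\mu_j|/\mu_j. \tag{9}$$

By (8), each $\chi_j$ lies within $\|R\|$ of some $D_n$. Assign $j$ to one such $n$. This partitions the indices into finite sets $J_n$. For nonempty $J_n$, define $T_nc=\sum_{j\in J_n}c_jw_j$ on $\ell^2(J_n)$. Equation (8) gives
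$$(D-D_n)T_n=T_n\,\mathrm{diag}(\chi_j-D_n)-RT_n .$$
As $|D_m-D_n|\ge n+1$ for $m\ne n$, it follows that
$$\|(I-Q_n)T_n\|\le\varepsilon_n\|T_n\|,\qquad\varepsilon_n=2\|R\|/(n+1).$$
Take a unit vector $c$ with $\|T_nc\|=\|T_n\|$. By (9),
$$1\ge|\langle UT_nc,T_nc\rangle|\ge\|Q_nT_nc\|^2-\|(I-Q_n)T_nc\|^2\ge(1-2\varepsilon_n^2)\|T_n\|^2 .$$
Thus $\sup_n\|T_n\|<\infty$.

Finally, split an arbitrary $c$ into blocks $c^{(n)}$. The vectors $Q_nT_nc^{(n)}$ are orthogonal and $\sum\varepsilon_n^2<\infty$, so
$$\Big\|\sum_nT_nc^{(n)}\Big\|\le C\|c\|+C\sum_n\varepsilon_n\|c^{(n)}\|\le C\|c\| .$$
Applying the bounded operator $e^{-X}$ proves the lemma. ∎

*Proof of Proposition 1.* Let $h=f'-f$. In the orthonormal basis $(\mu_j/|\mu_j|)\phi_j$, the vector $\psi_x$ has coordinates $|\mu_j|\phi_j(x)$. So $\varrho_0:=\varrho_{f_0}=\mathrm{diag}(|\mu_j|^2)$, and
$$\varrho_h=\varrho_0^{1/4}\,\Xi_0\,\varrho_0^{1/4},\qquad(\Xi_0)_{jl}=h(v_jv_l)=\Big\langle v_j\otimes v_l,\int k_x\otimes k_x\,dh(x)\Big\rangle .$$
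By Lemma 1 the map $c\mapsto\sum c_jv_j$ is bounded, and so is the adjoint of its tensor square. With $\|\cdot\|_2$ the Hilbert–Schmidt norm, this gives
$$\|\Xi_0\|_2^2\le C\Big\|\int k_x\otimes k_x\,dh(x)\Big\|^2=C\iint e^{2Wx\cdot y}\,dh(x)\,dh(y)=C\|h\|_\star^2 .$$

Write $\varrho=\varrho_f$. Since $\varrho_0\le2\varrho$ and the square root is operator monotone, $\varrho_0^{1/2}\le\sqrt2\,\varrho^{1/2}$. Hence $\varrho_0^{1/4}=\varrho^{1/4}Z$ for an operator with $\|Z\|^2\le\sqrt2$. With $\Xi=Z\Xi_0Z^*$,
$$\varrho_{f'}=\varrho^{1/4}(\varrho^{1/2}+\Xi)\varrho^{1/4},\qquad\|\Xi\|_2^2\le C\|h\|_\star^2,\qquad\mathrm{tr}(\varrho^{1/2}\Xi)=\mathrm{tr}\,\varrho_h=0 .$$
The quantity $\|\Xi\|_2^2$ is one of the $\chi^2$-divergences of Temme *et al.* (2010). Hölder's inequality for Schatten norms, with exponents $4,2,4$, gives
$$\|\varrho_{f'}^{\otimes n}-\varrho^{\otimes n}\|_1^2\le\|(\varrho^{1/2}+\Xi)^{\otimes n}-(\varrho^{1/2})^{\otimes n}\|_2^2=(1+\|\Xi\|_2^2)^n-1 .$$
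The mean of the right side over $n\sim\mathrm{Pois}(1/\tau)$ is $\exp(\|\Xi\|_2^2/\tau)-1$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Proposition 2

**The sorter.** Let $\mathcal P_j$ be the space of polynomials of degree at most $j$, of dimension $d_j\le(j+1)^d$. With $\nu=j+d/2$, put
$$\Lambda_j(x)=\Gamma(\nu+1)\Big(\frac2{W|x|}\Big)^\nu J_\nu(W|x|),\qquad N_j(p)=\sup_{x\in\mathbb R^d}\frac{|p(x)|}{\max(1,|x|)^j}.$$
The function $\Lambda_j$ is the characteristic function of the density proportional to $(W^2-|\xi|^2)^j$ on $P$. Hence $|\Lambda_j|\le1$, and $p\Lambda_j$ has spectrum in $P$.

For $p\in\mathcal P_j$, let $|p|_j=(2\pi)^{-d/2}|P|^{1/2}\|p\Lambda_j\|_{L^2(\mathbb R^d)}$. Polar coordinates and the formula $\int_0^\infty J_\nu(t)^2\,dt/t=1/(2\nu)$ (Watson 1944, §13.42) give
$$|p|_j\le C(j+1)^C\,j!\,(2/W)^jN_j(p). \tag{10}$$
By Plancherel's theorem, $p(x)\Lambda_j(x)=\langle\psi_x,u\rangle$ for a vector $u\in\mathbb H$ of norm $|p|_j$.

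Choose a real basis $(p_{jl})$ of $\mathcal P_j$ that is orthonormal for $|\cdot|_j$ and orthogonal in $L^2(B)$. For each $j$, the corresponding vectors $u_{jl}$ are orthonormal. Following the idea of Tsang (2017) of combining modes in pairs, we take all the vectors
$$\sqrt{t_j}\,(u_{jl}\pm u_{jl'}),\qquad j\ge0,\quad1\le l,l'\le d_j,\qquad t_j=\tfrac18(j+1)^{-4d-4}.$$
They form a sorter, because $\sum_j4d_jt_j\le1$. Its responses are
$$A_{jll'\pm}=t_j(p_{jl}\pm p_{jl'})^2\Lambda_j^2\le4t_j ,$$
so $\sum_i\|A_i\|_B^{1/2}<\infty$.

For a complex function $g$ on $B$, define
$$\|g\|_A=\inf\Big\{\Big(\sum_i|c_i|^2\|A_i\|_B\Big)^{1/2}:\ g=\sum_ic_iA_i\text{ on }B\Big\}.$$
By the Cauchy–Schwarz inequality, a series with finite weighted sum converges absolutely and uniformly on $B$. The norm $\|\cdot\|_A$ is countably subadditive. It is enough to prove
$$\|e_\alpha\|_A\le C(1+|\alpha|)^C, \tag{11}$$
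since we can then take the real parts of the weights and choose $\kappa$ large.

**Step 1: products multiplied by $\Lambda_j^2$.** For $p,q\in\mathcal P_j$ put
$$\Phi_j(p,q)=j!\,(2/W)^j\big\{\|p\|_BN_j(q)+N_j(p)\|q\|_B\big\}.$$
Write $p=\sum a_lp_{jl}$ and $q=\sum b_lp_{jl}$. Then
$$pq\Lambda_j^2=\sum_{l,l'}\frac{a_lb_{l'}}{4t_j}\,(A_{jll'+}-A_{jll'-}),\qquad\|A_{jll'\pm}\|_B\le2t_j\big(\|p_{jl}\|_B^2+\|p_{jl'}\|_B^2\big).$$
Markov's inequality for polynomials implies $\|p_{jl}\|_B\le C(j+1)^d\|p_{jl}\|_{L^2(B)}$. The two orthogonality properties of the basis therefore give
$$\sum_l|a_l|^2\|p_{jl}\|_B^2\le C(j+1)^{2d}\|p\|_B^2,\qquad\sum_l|a_l|^2=|p|_j^2,$$
and likewise for $q$. Together with (10), this yields
$$\|pq\Lambda_j^2\|_A\le C(j+1)^C\,\Phi_j(p,q). \tag{12}$$

**Step 2: removing $\Lambda_j^2$.** Let $(a)_m$ denote the rising factorial. Gegenbauer's addition theorem (Watson 1944, §11.4), with equal arguments and angle zero, states that
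$$1=\sum_{m\ge0}\gamma_m|x|^{2m}\Lambda_{j+m}(x)^2,\qquad\gamma_m=\frac{(2\nu)_m\,(W/2)^{2m}}{m!\,(\nu)_m(\nu+1)_m}\le\frac{(W^2/2)^m\,j!}{m!\,(j+m)!}.$$
The polynomial $|x|^{2m}$ is a sum of $d^m$ squares of monomials $x^\beta$ of degree $m$. For each of them,
$$\Phi_{j+m}(px^\beta,qx^\beta)\le\frac{(j+m)!}{j!}\Big(\frac2W\Big)^m\Phi_j(p,q).$$
Multiply the identity by $pq$ and apply (12) to each term. We obtain
$$\|pq\|_A\le C\,\Phi_j(p,q)\sum_{m\ge0}\frac{(dW)^m}{m!}(j+m+1)^C\le C(j+1)^C\,\Phi_j(p,q). \tag{13}$$

**Step 3: monomials in a complex coordinate.** Let $\zeta:\mathbb R^d\to\mathbb C$ be real-linear with $|\zeta(x)|\le|x|$. We claim that, uniformly in $\zeta$,
$$\|\zeta^a\bar\zeta^b\|_A\le C(k+1)^C\,\Theta_{a,b},\qquad k=a+b,\quad\Theta_{a,b}=\big(a!\,b!\,W^{-k}\big)^{1/2}. \tag{14}$$
By conjugation we may assume $a\ge b$. Fix an integer $r$ with $\sum_{m>r}(2eW)^m/m!\le1/2$, and set
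$$b'=\lfloor(b-r)_+/2\rfloor,\qquad l=\lfloor(a-b)/2\rfloor,\qquad a'=b'+l,\qquad r'=b-2b'.$$
Then $r'\le r+1$, and $r'\ge r$ unless $b'=0$.

The radial Zernike polynomial $t^lP_{b'}^{(0,l)}(2t^2-1)$, where $P^{(0,l)}_{b'}$ is the Jacobi polynomial, is bounded by one on $[0,1]$ and has leading coefficient $\binom{a'+b'}{b'}$. Writing $u=|\zeta|^2$, we therefore have numbers $\eta_i\in(0,1)$ such that
$$Z=\zeta^l\prod_{i=1}^{b'}(u-\eta_i)\quad\text{satisfies}\quad\|Z\|_B\le\frac{a'!\,b'!}{(a'+b')!},\qquad N_{a'+b'}(Z)\le1 .$$

Let $F(t)=\prod_i(1-\eta_it)^2$, and let $\tilde F$ be the Taylor polynomial of $1/F$ of degree $r'$. The $m$th coefficients of $F$ and $1/F$ are at most $\binom{2b'}m$ and $\binom{2b'+m-1}m$ in absolute value. So the $m$th coefficients of both $F$ and $\tilde F$ are at most $b^m/m!$, and
$$1-F\tilde F=\sum_{r<m\le b}\beta_mt^m,\qquad|\beta_m|\le\frac{(2b)^m}{m!}.$$
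If $b'=0$, the left side vanishes. Substituting $t=1/u$ and multiplying by $\zeta^{a-b}u^b$ gives
$$\zeta^a\bar\zeta^b=Z\cdot Zq+\sum_{r<m\le b}\beta_m\,\zeta^{a-m}\bar\zeta^{b-m},\qquad q=\zeta^{a-b-2l}u^{r'}\tilde F(1/u). \tag{15}$$

Here $q\in\mathcal P_{2r+3}$ and $\|q\|_B\le N_{2r+3}(q)\le e(k+1)^{r+1}$. By (13) with $j=a'+b'+2r+3$,
$$\|Z\cdot Zq\|_A\le C(k+1)^C\,a'!\,b'!\,(2/W)^{a'+b'}\le C_1(k+1)^{C_1}\Theta_{a,b}.$$
The last inequality uses $4^nn!^2\le(2n+1)(2n)!$, together with $2a'\le a$, $2b'\le b$ and $k-2(a'+b')\le2r+3$.

For $1\le m\le b$ we have $a!/(a-m)!\ge b!/(b-m)!\ge(b/e)^m$. Hence
$$|\beta_m|\,\Theta_{a-m,b-m}\le\frac{(2eW)^m}{m!}\,\Theta_{a,b}.$$
By the choice of $r$, induction on $b$ in (15) gives $\|\zeta^a\bar\zeta^b\|_A\le2C_1(k+1)^{C_1}\Theta_{a,b}$. This proves (14).

**Step 4: all monomials.** Let $w\in\mathbb C^d$ be a unit vector. We can write
$$\bar w\cdot x=\sigma_1\zeta+\sigma_2\bar\zeta,\qquad|\sigma_1|^2+|\sigma_2|^2=\tfrac12 .$$
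For $d\ge2$, take $\zeta=x_1+ix_2$ in orthonormal coordinates of a plane containing $\mathrm{Re}\,w$ and $\mathrm{Im}\,w$. For $d=1$, take $\zeta=x$ and $\sigma_1=\sigma_2=\bar w/2$. By (14) and the Cauchy–Schwarz inequality,
$$\|(\bar w\cdot x)^k\|_A\le C(k+1)^C\Big(\frac{k!}{W^k}\Big)^{1/2}\sum_{a+b=k}\binom ka^{1/2}|\sigma_1|^a|\sigma_2|^b\le C(k+1)^C\Big(\frac{k!}{(2W)^k}\Big)^{1/2}.$$
For $|\alpha|=k$, the reproducing formula on the unit sphere of $\mathbb C^d$, with normalised surface measure, is
$$e_\alpha(x)=\binom{k+d-1}k\int e_\alpha(w)\,(\bar w\cdot x)^k\,dw .$$
By (5), $|e_\alpha(w)|\le\{(2W)^k/k!\}^{1/2}$. Taking the norm inside the integral, which has values in a finite dimensional space, proves (11). ∎

### A.3 Proofs of the remaining results in Section 4

*Proof of Theorem 1.* Let $f,f'\in\mathcal X$ with $\|f-f'\|_\star\le\tau^{1/2}$. For $t\in(0,1]$, the sources $f_1=(f+f_0)/2$ and $f_2=f_1+t(f'-f)/2$ belong to $\mathcal X$. By Proposition 1, a sufficiently small constant $t$ gives $\mathrm{TV}(\mathbb P_{f_1},\mathbb P_{f_2})\le1/2$ for every measurement. Hence $r_\tau\ge t\|Sf-Sf'\|/8$, which proves the lower bound.

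For the upper bound, identify $f$ with the sequence $(f(e_\alpha))\in\ell^2$. Let $\tilde m$ have coordinates $\hat m_\alpha$ for $|\alpha|\le L$ and zero otherwise. By (4) and (6), $\mathbb E_f\|\tilde m-f\|_{\ell^2}^2\le CL^{2\kappa}\tau$.

By (5), $\mathcal X$ contains a finite $\tau^{1/2}$-net for $\|\cdot\|_\star$. Let $\hat f$ be a point of the net nearest to $\tilde m$. Then $\|\hat f-f\|_\star\le2\|\tilde m-f\|_{\ell^2}+\tau^{1/2}$. With $\delta=L^\kappa\tau^{1/2}$, inequality (3) gives
$$\|S\hat f-Sf\|\le\Omega(\delta)\max\{1,\ \|\hat f-f\|_\star/\delta\},$$
and the last factor has a bounded second moment. ∎

*Proof of Theorem 2.* Denote the lower limit by $\ell$. Let $h$ be a signed measure with $h(1)=0$ and $\|h\|_\star=1$. For small $\delta$, the measure $\delta h$ is a difference of two elements of $\mathcal M$, so $\Omega(\delta)\ge\delta|h(g)|$. Theorem 1 gives $|h(g)|\le C\ell$.

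By the Riesz representation theorem there is a sequence $(g_\alpha)_{\alpha\ne0}$, of $\ell^2$ norm at most $C\ell$, such that $h(g)=\sum g_\alpha h(e_\alpha)$ whenever $h(1)=0$. Taking $h=\delta_x-\delta_0$ proves the first statement. The second follows from (4) and the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $\|x^\alpha\|_0^2=\alpha!\,s_\star^{2|\alpha|}$ and
$$\|(\omega\cdot x)^k/k!\|_0^2=(s_\star|\omega|)^{2k}/k!. \tag{16}$$
For the plane wave, also use $\sum_k(1+k)^{2\kappa}t^k/k!\le C(1+t)^{2\kappa}e^t$. ∎

### A.4 Proofs of the results in Section 5

Let $g^y=\varphi_s(y-\cdot)$, and let $g^y_{[k]}$ be the part of degree $k$ of its Taylor series. Fourier inversion and (16) give, uniformly in $y$,
$$\|g^y_{[k]}\|_0\le\frac{Cs_\star^k}{\sqrt{k!}}\int|\omega|^ke^{-s^2|\omega|^2/2}\,d\omega\le C(k+1)^d\Big(\frac{s_\star}s\Big)^k. \tag{17}$$

For the lower bounds, let $h_k$ be the $k$-fold convolution of $\frac k2(\delta_{1/k}-\delta_{-1/k})$, placed on the first coordinate axis. It is supported in $B$, has total variation $k^k$, and satisfies $h_k(1)=0$. Moreover, $h_k(g)$ is an average of values of $\partial_1^kg$ on that axis within $B$, and $|h_k(e^{i\omega\cdot x})|=|k\sin(\omega_1/k)|^k$. For large even $k$,
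$$|h_k(\varphi_s)|=c\int_{\mathbb R}\{k\sin(t/k)\}^ke^{-s^2t^2/2}\,dt\ge c\,(k/e)^{k/2}s^{-k}, \tag{18}$$
as is seen by restricting the integral to $[\sqrt k/s,\ \sqrt k/s+1]$.

*Proof of Theorem 3.* If $s>s_\star$, then $\sup_y\|g^y\|_\kappa<\infty$ by (17), and Theorem 2 gives the first statement. If $s\le s_\star$, the integral (2) diverges for $g=\varphi_s$. Theorem 2 then gives $\tau^{-1/2}R_\tau(s)\to\infty$.

Let $s\le s_\star$ and $\varepsilon>0$. By (5) and (17), for small $\tau$,
$$\Omega(\tau^{1/2})\le C\sum_k(k+1)^d\Big(\frac{s_\star}s\Big)^k\min\Big\{\tau^{1/2},\frac{2s_\star^{-k}}{\sqrt{k!}}\Big\}\le C\tau^{1/2}L^{d+1}\Big(\frac{s_\star}s\Big)^{(1+\varepsilon)k_\tau},$$
because the terms with $k>(1+\varepsilon)k_\tau$ sum to $o(\tau^{1/2})$. Theorem 1 now gives both remaining upper bounds.

For the lower bound when $s<s_\star$, the averaging property gives $|h_k(x_1^{k+m})|\le(k+m)!/m!$, and all other moments of $h_k$ vanish. Using $\binom{k+m}m\le(1+\varepsilon)^{k+m}\varepsilon^{-m}$, we get
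$$\|h_k\|_\star^2\le\frac{k!}{s_\star^{2k}}\sum_{m\ge0}\binom{k+m}m\frac{(2W)^m}{m!}\le C_\varepsilon(1+\varepsilon)^k\frac{k!}{s_\star^{2k}}=:b_k^2 .$$
Take an even $k\sim(1-\varepsilon)k_\tau$ and $h=\tau^{1/2}h_k/b_k$. Its total variation is $\tau^{\varepsilon/2+o(1)}$, so it is a difference of two elements of $\mathcal M$. By (18),
$$\Omega(\tau^{1/2})\ge|h(\varphi_s)|\ge c_\varepsilon\,\tau^{1/2}k^{-1/4}(1+\varepsilon)^{-k/2}(s_\star/s)^k .$$
Apply Theorem 1 and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.* Fix $W'>2W$, on which the constants may now depend. For $0<\gamma\le k^{-k}$, consider the sources
$$f_1=(f_0+k^{-k}|h_k|)/2,\qquad f_2=f_1+\gamma h_k/2 .$$
We claim that in both models the Kullback–Leibler divergence of $\mathbb P_{f_2}$ from $\mathbb P_{f_1}$ is at most $C\gamma^2W'^{2k}/\tau$.

By the Leibniz rule, every derivative of order $k$ in unit directions satisfies
$$\|\partial^k(\psi_x\psi_x^*)\|_1\le(2W)^k. \tag{19}$$
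So for any sorter, $\sum_i|h_k(A_i)|\le\|\varrho_{h_k}\|_1\le(2W)^k$. This proves the claim for Gaussian errors.

For the camera, the asymptotic formula for $J_{d/2}$ gives
$$\Psi(y)=C|y|^{-d-1}\big\{\cos^2\big(W|y|-(d+1)\pi/4\big)+O(|y|^{-1})\big\}.$$
Hence $\Psi(y)\le C(1+|y|)^{-d-1}$. Averaging over a unit ball, and noting that $\Psi*f_0$ is positive and continuous, also gives $\Psi*f_0(y)\ge c(1+|y|)^{-d-1}$.

Choose a Schwartz function $\vartheta$ whose Fourier transform equals one on $2P$ and has compact support in $\{|\xi|<W'\}$. Integration by parts in the Fourier integral gives $\int(1+|y|)^{d+1}|\partial_1^k\vartheta|\,dy\le CW'^k$. Since $\partial_1^k\Psi=\Psi*\partial_1^k\vartheta$, we obtain $|\Psi*h_k(y)|\le CW'^k(1+|y|)^{-d-1}$. The divergence is at most $\tau^{-1}\gamma^2\int(\Psi*h_k)^2/(\Psi*f_1)$, which proves the claim.

By Pinsker's inequality and the two-point bound, the risk in either model is at least
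$$c\,\min\{k^{-k},\ \tau^{1/2}W'^{-k}\}\,\|Sh_k\|\qquad\text{for every }k\ge1. \tag{20}$$
For the first statement, rotate $\omega$ onto the first axis and choose $W'<|\omega|$. Then $\|Sh_k\|\sim|\omega|^k$. Let $\tau\to0$ and then $k\to\infty$ in (20). For the second statement, take an even $k\sim k_\tau/2$ and use (18).

It remains to bound the risk of the camera from above. The Fourier transform of $\Psi$ is bounded away from zero on $P$. Dividing $\tau\sum_ye^{i\omega\cdot y}$ by it, where the sum is over the observed points, estimates $\omega\mapsto f(e^{i\omega\cdot x})$ with root mean square error $O(\tau^{1/2})$ in $L^2(P)$.

Project this estimate onto $\mathcal P_n$, where $n=\lceil k_\tau\rceil$. The Taylor remainder of $f(e^{i\omega\cdot x})$ at degree $n$ is $o(\tau^{1/2})$ on $P$. The coefficients of a polynomial in $\mathcal P_n$ are at most $C^n$ times its $L^2(P)$ norm. So for $|\alpha|\le n$ we estimate $f(x^\alpha)/\alpha!$ with error $\tau^{1/2+o(1)}$, and hence $f(e_\alpha)$ with error $\tau^{1/2+o(1)}\sqrt{\alpha!}$.

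Insert these estimates into the series for $f(g^y)$, truncated at degree $k_\tau/2$. By (5) and (17), the random error and the bias are both at most $\tau^{1/4+o(1)}$ in the supremum norm. ∎

*Proof of Corollary 2.* Translating the field acts on all $\psi_x$ by one unitary map, and translating the aperture multiplies each $\psi_x$ by a scalar phase. Neither changes the risk. Enlarging the field can only increase it.

A stop turns a larger aperture into a smaller one. It passes each photon with a probability that does not depend on $x$, so it only multiplies $\tau$ by a constant. Theorem 3 therefore gives the parametric rate for $s^2>\Delta_+/(2W_-)$ and excludes it for $s^2\le\Delta_-/(2W_+)$. Finally, $R_\tau(s)$ is nonincreasing in $s$, because further Gaussian smoothing contracts the supremum norm. ∎

### A.5 Proof of the result in Section 6

Write $\lambda(f)=(f(A_i))_i$ and $H(f,f')=\|\sqrt{\lambda(f)}-\sqrt{\lambda(f')}\|_{\ell^2}$. For $h=f-f'$, Proposition 2 and the Cauchy–Schwarz inequality give
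$$h(e_\alpha)^2\le4H(f,f')^2\sum_ic_{\alpha i}^2\|A_i\|_B .$$
Together with (6), this yields
$$|h(g)|\le C\|g\|_\kappa H(f,f'),\qquad\|h\|_\star\le CL^\kappa H(f,f')+C\tau^{1/2}. \tag{21}$$

We show that for a large constant $C_0$ and small $\tau$, uniformly in $f_{\rm true}$,
$$\mathbb E\,\Pi\big(H(f,f_{\rm true})>C_0(\tau L^{d+1})^{1/2}\ \big|\ Y\big)\le2\tau. \tag{22}$$
By Markov's inequality, this posterior probability is then at most $\tau^{1/2}$ outside an event of probability $2\tau^{1/2}$. Both statements of Theorem 5 follow from (21), (3) and (17). The proof of (22) uses moment matching, as in Ghosal and van der Vaart (2001).

**Entropy.** Let $n=\lceil L\rceil$. Taylor's formula and (19) give, for small $\tau$,
$$\|\lambda(f)-\lambda(f')\|_{\ell^1}\le\|\varrho_h\|_1\le e^{2dW}\max_{|\alpha|\le n}|h(x^\alpha)|+\tau^3. \tag{23}$$
So $\mathcal M$ can be partitioned into at most $\exp(CL^{d+1})$ measurable cells of diameter at most $\tau^2$ in this $\ell^1$ distance.

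**Prior mass.** Let $\mathcal U=\{f:\|\lambda(f)-\lambda(f_{\rm true})\|_{\ell^1}\le\tau^2\}$. By Carathéodory's theorem, some $f'\in\mathcal M$ with $m\le(n+1)^d$ atoms has the same moments as $f_{\rm true}$ up to degree $n$.

Under the prior, $f=\sum_lV_l\prod_{l'<l}(1-V_{l'})\,\delta_{X_l}$, where the $V_l$ are uniform on $[0,1]$, the $X_l$ have law $f_0$, and all are independent (Sethuraman 1994). Write $f'$ in the same form, with $m$th fraction equal to one.

With probability at least $(c\tau^{3(d+1)})^m$, the first $m$ fractions and locations of $f$ are all within $\tau^3$ of those of $f'$. On this event $\|\lambda(f)-\lambda(f')\|_{\ell^1}\le(2m+2W)\tau^3$. By (23), $\Pi(\mathcal U)\ge\exp(-CL^{d+1})$.

**Posterior mass.** Let $p_\lambda$ be the probability mass function of independent Poisson counts with means $\lambda_i/\tau$, and put $p_{\mathcal V}=\int_{\mathcal V}p_{\lambda(f)}\,d\Pi(f)$. For a set $\mathcal V$ of diameter at most $2\tau^2$, let $\lambda^{\mathcal V}_i=\sup_{f\in\mathcal V}\lambda_i(f)$. For $f\in\mathcal V$,
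$$\sum_i\big(\lambda^{\mathcal V}_i-\lambda_i(f)\big)\le\sum_i\min\{2\tau^2,\|A_i\|_B\}\le\sqrt2\,\tau\sum_i\|A_i\|_B^{1/2}\le C\tau .$$
Hence $p_{\mathcal V}\le e^Cp_{\lambda^{\mathcal V}}$ and $\|\sqrt{\lambda^{\mathcal V}}-\sqrt{\lambda(f)}\|_{\ell^2}^2\le C\tau$.

Now let $\mathcal V$ be a nonempty intersection of a cell with the set in (22). If the data had mass function $p_{\mathcal U}/\Pi(\mathcal U)$, the expected posterior mass of $\mathcal V$ would be
$$\frac1{\Pi(\mathcal U)}\sum_y\frac{p_{\mathcal U}\,p_{\mathcal V}}{p_{\mathcal M}}\le\frac1{\Pi(\mathcal U)}\sum_y\sqrt{p_{\mathcal U}\,p_{\mathcal V}}\le\frac{e^C}{\Pi(\mathcal U)}\exp\Big\{-\frac{\|\sqrt{\lambda^{\mathcal U}}-\sqrt{\lambda^{\mathcal V}}\|_{\ell^2}^2}{2\tau}\Big\}.$$
For small $\tau$ this is at most $\exp\{(C-C_0^2/8)L^{d+1}\}$. If $C_0$ is large, the sum over the cells is at most $\tau$.

Finally, the total variation distance between two Poisson vectors is at most the $\ell^1$ distance between their means. So $p_{\mathcal U}/\Pi(\mathcal U)$ is within $\tau$ of the true law of the data. This proves (22) and Theorem 5. ∎
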